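# Nearly Tight Quantum Cost of Identifying Encrypted Control Systems Under Ideal Key Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encrypted control systems renew their keys at every step to make system identification expensive. Existing designs, including a post-quantum one, measure the expense as the required sample size times the cost of breaking one key. This study shows that the product formula fails against quantum attackers and determines what replaces it. The setting is a stationary Gaussian state-feedback loop under ideal encryption, which can be attacked only by trying keys. The attacker knows a coarse model, the target error is polynomially small, and the recorded trajectory is sufficiently long. For an $n$-state loop with $\lambda$-bit keys, reaching mean squared error $\gamma_c$ per entry takes $2^{\lambda/2}\Gamma/(n\sqrt{\gamma_c})$ quantum key trials, up to factors polylogarithmic in the record length. Here $\Gamma$ is an explicit Fisher information criterion of the loop. The lower bound holds for every quantum algorithm and every stable loop. As consequences, we locate the minimum security parameter within a doubly logarithmic number of bits and show that the $H_2$ controller maximizes $\Gamma$ within a factor $2n/m$, where $m$ is the number of independent inputs.

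## I. Introduction

Encrypted control lets an untrusted server evaluate a controller without seeing its signals [1]. A main purpose is to keep the plant model from an eavesdropper, who could use it to build undetectable attacks. Teranishi et al. [2] quantified this protection for systems that renew their keys at every step. Teranishi and Kogiso [3] then gave a design method against least squares identification. It selects an $H_2$ controller and computes a sample size
$$N^*\approx \frac{n}{\gamma_c\operatorname{tr}\Psi}$$
from the acceptable error $\gamma_c$ and the closed-loop Gramian $\Psi$. The attacker is charged $N^*$ times the cost of breaking one key. Park and Kogiso [4] recently applied the same product formula to attackers with quantum computers.

These studies prescribe the attack: decipher some samples, then run a fixed estimator. For the first step a product formula is natural, because recovering $N$ independent keys does cost $N$ searches, even on a quantum computer [5]. A designer, however, needs the cost of the cheapest way to *identify the system*, and that need not involve ever writing down $N$ samples.

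This study determines that cost under ideal encryption. For a stationary loop, a coarse prior model, small $\gamma_c$, and a sufficiently long record of $M$ samples (Assumption 1), the optimal number of quantum key trials is
$$T^*=2^{\lambda/2}\,\frac{\Gamma}{n\sqrt{\gamma_c}}\,(\log M)^{\pm O(1)},\qquad \Gamma=\inf_\mu\operatorname{tr}\Big[\Big(\sum_k\mu_kJ_k\Big)^{-1/2}\Big].$$
Here $J_k$ is the Fisher information of two states $k$ steps apart, and $\mu$ is a distribution on lags. The hidden constants do not depend on the plant or its dimension.

For records of length polynomial in $1/\gamma_c$, key updates therefore provide asymptotically half as many extra bits as the product formula predicts. No quantum algorithm can take away the remaining half.

The upper bound combines key search with the mean estimator of Cornelissen, Hamoudi, and Jerbi [6]. The main contribution is the lower bound. The lower bounds in [6] concern specially constructed worst-case distributions. Belovs [7] proved an instance-wise bound, but for two hypotheses and independent samples. Classical identification bounds such as [8] do not cover superposition queries. Our bound holds for each stable system, for all $n^2$ parameters jointly, and for dependent samples locked by separate keys. The saving also differs from the algebraic amortization of ElGamal key recovery [9], since it occurs with unrelated keys.

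The proof changes the law of the trajectory by an invertible operator that nearly commutes with a key trial. It draws on the coordinatewise rotations of [7], Lévy's midpoint construction, and the search bound of [10]. Analytic continuation is used in the spirit of the polynomial method [11].

Section II collects the tools, and Section III formulates the attack. Section IV determines its cost. Section V derives the controller and security parameter. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Notation

The Euclidean and Frobenius norms are written $|\cdot|$, and the operator norm is $\|\cdot\|$. A matrix $\theta\in\mathbb R^{n\times n}$ is also regarded as a vector in $\mathbb R^d$, where $d=n^2$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### B. Quantum subroutines

**Fact 1** [12, Theorem 4]. If exactly one of $2^\lambda$ items is marked, a unitary circuit with $O(2^{\lambda/2})$ queries finds it with certainty.

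**Fact 2** [6, Theorem 3.4]. Let $Y$ be an $\mathbb R^d$-valued random variable on a finite probability space. Suppose that unitaries for preparing the distribution and evaluating $Y$ are available, together with their inverses. For $q\ge2$ and $\delta<1/2$, an algorithm with $q\operatorname{polylog}(dq)\log(1/\delta)$ calls returns $\hat y$ such that
$$|\hat y-\mathbb EY|_\infty\le(\mathbb E|Y|^2)^{1/2}/q$$
with probability at least $1-\delta$.

This form follows from the cited theorem by taking coordinatewise medians of independent runs.

### C. Analytic tools

**Fact 3** [13, Chapters 5 and 6]. A nonzero real polynomial $P$ of degree at most two in jointly Gaussian variables satisfies $\mathbb E\exp\big(|P|/(C\|P\|_{L^2})\big)\le2$.

**Fact 4.** There is a universal $\omega>0$ with the following property. Let $H$ be holomorphic on $|z|<2$. If $|H|\le K$ on this disc and $|H|\le\varepsilon$ on $[1/2,1]$, where $\varepsilon\le1\le K$, then $|H|\le\varepsilon^\omega K$ on $|z|=1/4$.

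This is the two-constant theorem [14, Section 4.3] for the slit disc.

## III. Attack Scenario and Security Definition

### A. Attack scenario

Let $(A_p,B_p)$ be a controllable nominal plant, where $B_p\in\mathbb R^{n\times m}$ has rank $m$. Fix a feedback $u_t=Fx_t$ such that $A=A_p+B_pF$ is stable. The true plant matrix is $A_p+\theta$, where $\theta$ is unknown and $|\theta|\le r$. After scaling by the known noise level, the closed loop is
$$x_{t+1}=(A+\theta)x_t+w_t,\qquad w_t\sim\mathcal N(0,I)\ \text{i.i.d.}\tag{1}$$

The loop is in steady state. Its law and expectation are $\mathbb P_\theta$ and $\mathbb E_\theta$, and $\mathbb E=\mathbb E_0$. Define $\Psi$ and $\kappa$ by
$$A\Psi A^\top-\Psi+I=0,\qquad \kappa=2\operatorname{tr}\Psi\ge2n.$$
A factor $\kappa^C$ thus absorbs constants and powers of $n$.

An eavesdropper records encryptions of $x_1,\dots,x_M$, where $M=2^L-1$. The keys $\mathsf{sk}_t\in\{0,1\}^\lambda$ are uniform and independent of each other and of the trajectory. As in [3], the eavesdropper has no update tokens. The plaintext is a finite bit string $\mathsf{Ecd}(x_t)$, which decodes to $\bar x_t$.

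**Definition 1.** A *key trial* is the unitary
$$O|t,\mathsf k,y\rangle=\begin{cases}|t,\mathsf k,\,y\oplus(1,\mathsf{Ecd}(x_t))\rangle,&\mathsf k=\mathsf{sk}_t,\\ |t,\mathsf k,y\rangle,&\text{otherwise},\end{cases}$$
which acts as the identity for an idle index $t=0$. A *$T$-trial attacker* alternates $T$ key trials with arbitrary unitaries that do not depend on the record or the keys. It then measures and outputs an estimate $\hat\theta$. The attacker knows $A$, $r$, and all design parameters.

The definition includes classical attackers, adaptive selection of ciphertexts, partial key searches, and all estimators. Breaking one key takes $\Theta(2^{\lambda/2})$ trials, so the quantum bit security of [4] corresponds to $\lambda_Q=\lambda/2$.

**Remark 1.** The model assumes that the cipher has no structural weakness. It covers random-oracle encryption. If the record is published as $\mathsf H(t,\mathsf{sk}_t)\oplus(0,\mathsf{Ecd}(x_t))$, the published strings are uniform, and a quantum query to $\mathsf H$ can be simulated by two key trials.

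### B. Security of encrypted control system

We retain the estimation error $\epsilon=|\hat\theta-\theta|^2/n^2$ of [3].

**Definition 2.** The *quantum identifying complexity* $T^*$ is the least $T$ for which some $T$-trial attacker satisfies $\mathbb E_\theta[\epsilon]\le\gamma_c$ for all $|\theta|\le r$. Given a trial rate $\Upsilon$ and a defense period $\tau_c$, the system is *secure* if $T^*>\Upsilon\tau_c$.

**Assumption 1.** For a sufficiently large universal constant $a$,
$$r\le\kappa^{-a},\qquad \gamma_c\le\kappa^{-a}r^2,\qquad M\ge\kappa^a/\gamma_c.$$
Moreover, $\mathbb E_\theta|\bar x_t-x_t|^4\le M^{-4}$ for $|\theta|\le r$.

The constants $c$ and $C$ below do not depend on $a$. The radius $r$ need not shrink with $\gamma_c$. The quantization condition is met with $O(\log M)$ bits per entry and is used only in the upper bound.

## IV. Quantum Identifying Complexity

This section defines the information criterion, constructs an attack, and proves that the attack is optimal up to logarithmic factors.

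### A. Information criterion

Let $\Sigma_k(\theta)$ be the covariance of $(x_0,x_k)$. Write $\Sigma_k=\Sigma_k(0)$, and let $\dot\Sigma_k$ be the derivative at zero in direction $\theta$. The Fisher information matrix $J_k\in\mathbb R^{d\times d}$ of this pair is given by
$$\langle\theta,J_k\theta\rangle=\tfrac12\big|\Sigma_k^{-1/2}\dot\Sigma_k\Sigma_k^{-1/2}\big|^2.\tag{2}$$

**Definition 3.** For a finitely supported distribution $\mu$ on the lags $k\ge1$, let $J_\mu=\sum_k\mu_kJ_k$. Define
$$\Gamma=\Gamma(F)=\inf_\mu\operatorname{tr}\big(J_\mu^{-1/2}\big),$$
where singular matrices have value $+\infty$.

**Lemma 1.** The following hold, with 1) and 2) valid on a complex ball $|\theta|\le\kappa^{-C}$.

1. $\|(A+\theta)^k\|\le\kappa^{1/2}e^{-k/(2\kappa)}$.
2. Let $S$ be any set of at most three times. The covariance $\Sigma_S(\theta)$ of $x_S$ extends holomorphically in $\theta$. So do the coefficients of the log density ratio $g_S(\theta)=\log\big(p_\theta(x_S)/p_0(x_S)\big)$, which is a quadratic polynomial in $x_S$. These functions and their first two derivatives are bounded by $\kappa^C$.
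3. $J_1\succeq I$ and $\|J_k\|\le\kappa^C$. There is $k_0\le\kappa^C$ such that $\|J_k-J_{k_0}\|\le1$ for all $k\ge k_0$.
4. $\kappa^{-C}\le\Gamma\le n\operatorname{tr}(\Psi^{-1/2})\le n^2$.

*Proof.* Since $I\preceq\Psi\preceq(\kappa/2)I$, we have $A\Psi A^\top\preceq(1-2/\kappa)\Psi$. Hence $\|\Psi^{-1/2}A\Psi^{1/2}\|\le1-1/\kappa$. A perturbation with $|\theta|\le\kappa^{-3/2}/2$ increases this norm by at most $1/(2\kappa)$, which gives 1).

The series $\sum_k(A+\theta)^k((A+\theta)^k)^\top$ is therefore holomorphic and bounded by $\kappa^C$, and so is $\Sigma_S(\theta)$.

At $\theta=0$, the first sample in $S$ and the subsequent innovations $x_{t'}-A^{t'-t}x_t$ are independent, with covariances at least $I$. They are obtained from $x_S$ by a map of norm at most $1+\sqrt\kappa$. Thus $\Sigma_S(0)\succeq\kappa^{-C}I$.

By Cauchy's estimates, $\|\Sigma_S(0)^{-1}\Sigma_S(\theta)-I\|\le1/2$ on a smaller ball of radius $\kappa^{-C}$. There the inverse and log determinant are holomorphic and bounded by $\kappa^C$. Halving the radius and applying Cauchy's estimates again gives 2).

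The conditional information of $x_1$ given $x_0$ is $\operatorname{tr}(\theta\Psi\theta^\top)$. This proves $J_1\succeq I$ and the upper bounds in 4). Equation (2) gives $\|J_k\|\le\kappa^C$ and hence the lower bound in 4). Finally, only the off-diagonal blocks of $\Sigma_k(\theta)$ depend on $k$. By 1) and Cauchy's estimates, these blocks and their derivatives are bounded by $\kappa^Ce^{-k/(2\kappa)}$. Substitution in (2) gives $k_0$. ∎

### B. Superposition attack

The attack deciphers a superposition of pairs, evaluates their score, and undoes the deciphering.

**Lemma 2.** Under Assumption 1, $T^*\le L^C\,2^{\lambda/2}\Gamma/(n\sqrt{\gamma_c})$.

*Proof.* Choose $\mu'$ with $\operatorname{tr}J_{\mu'}^{-1/2}\le2\Gamma$. Move its mass above $k_0$ to $k_0$, and mix the result equally with the point mass at lag one. Call the new distribution $\mu$, and put $J=J_\mu$. By Lemma 1,
$$J\succeq\tfrac12J_{\mu'},\qquad J\succeq\tfrac12I,\qquad \operatorname{tr}J^{-1/2}\le3\Gamma.$$
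Define
$$Y_{t,k}=J^{-3/4}\nabla g_{\{t,t+k\}}(0),\qquad y(\theta)=\sum_k\mu_k\mathbb E_\theta Y_{t,k},\qquad \Phi(\theta)=J^{-1/4}y(\theta).$$

The definition of Fisher information gives $D\Phi(0)=I$ and $\sum_k\mu_k\mathbb E|Y_{t,k}|^2=\operatorname{tr}J^{-1/2}$. By Lemma 1, both quantities change by at most $\kappa^Cr$ over the ball $|\theta|\le r$. On this ball we consequently have
$$|\theta-\theta'|\le2|\Phi(\theta)-\Phi(\theta')|,\qquad \sum_k\mu_k\mathbb E_\theta|Y_{t,k}|^2\le4\Gamma.\tag{3}$$

Let $\bar Y_{t,k}$ be the same statistic computed from the decoded states. It differs from $Y_{t,k}$ by at most $\kappa^C/M$ in $L^2$.

For a fixed record, draw $t$ uniformly from $\{1,\dots,2^{L-1}\}$ and $k$ from $\mu$. Let $\bar y$ and $\bar v$ be the resulting means of $\bar Y_{t,k}$ and $|\bar Y_{t,k}|^2$. Then $\mathbb E_\theta\bar v\le5\Gamma$. Wick's formula and Lemma 1 bound the covariance of $Y_{t,k}$ and $Y_{t',k}$ by $\kappa^Ce^{-(|t-t'|-k_0)_+/\kappa}$. Therefore
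$$\mathbb E_\theta|\bar y-y(\theta)|^2\le\kappa^C/M.$$

The value $\bar Y_{t,k}$ can be evaluated on a superposition of $(t,k)$ with $O(2^{\lambda/2})$ trials. Find $\mathsf{sk}_t$ and $\mathsf{sk}_{t+k}$ by Fact 1, read both plaintexts, write the statistic to an output register, and reverse the reading and the searches.

Apply Fact 2 in an eigenbasis of $J$, with $\delta=\gamma_c/4$. On success,
$$|J^{-1/4}(\hat y-\bar y)|^2\le\operatorname{tr}(J^{-1/2})\,|\hat y-\bar y|_\infty^2\le3\Gamma\bar v/q^2.$$
Output a minimizer $\hat\theta$ of $|\Phi(\cdot)-J^{-1/4}\hat y|$ over the ball. By (3), $|\hat\theta-\theta|\le4|J^{-1/4}(\hat y-y(\theta))|$. The error is also always at most $2r\le1$. Hence
$$\mathbb E_\theta|\hat\theta-\theta|^2\le C\Gamma^2/q^2+\kappa^C/M+\gamma_c/4.$$
This is at most $n^2\gamma_c$ for $q=\lceil C\Gamma/(n\sqrt{\gamma_c})\rceil$. Assumption 1 gives $\Gamma/(n\sqrt{\gamma_c})\ge1$ and $\log(dq/\delta)\le CL$, so the trial count is as claimed. ∎

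**Remark 2.** The attack uses key recovery only as a subroutine. It applies to any scheme with an exact coherent key recovery circuit and calls that circuit $L^C\Gamma/(n\sqrt{\gamma_c})$ times. Ciphertexts can be selected by a circuit whose size is linear in the record. No quantum random access memory is needed when key recovery dominates this cost.

### C. Lower bound for all attackers

Arrange the times in a binary tree. A time $t$ has *height* $j$ if it is an odd multiple of $2^j$. Its subtree and its *endpoints* are
$$D_t=\{s:|s-t|<2^j\},\qquad S_t=\{t-2^j,\,t+2^j\}\cap[1,M].$$
Its children, when $j\ge1$, are $t\pm2^{j-1}$. The root is $2^{L-1}$.

Let $\mathbb E^t$ denote conditional expectation under $\mathbb P_0$ given all states and keys outside $D_t$. By the Markov property, the conditional law inside $D_t$ depends only on $x_{S_t}$.

Fix a $T$-trial attacker and a set of outputs. Let $p=p(x,\mathsf{sk})\in[0,1]$ be the probability of an output in that set, given the record and the keys. The next lemma bounds the average of $p$ under a *complex* change of measure. Although all $M$ samples are reweighted, only the depth $L$ enters the bound.

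**Lemma 3.** For each $t$, let $\varphi_t$ be a bounded complex function of $(x_t,x_{S_t})$ such that $\mathbb E^t\varphi_t=0$ and $\mathbb E^t|\varphi_t|^2\le\alpha^2$, where $L\alpha\le1$. Then $\mathbb E\prod_t(1+\varphi_t)=1$ and
$$\Big|\mathbb E\Big[p\prod_t(1+\varphi_t)\Big]\Big|\le\exp\big(32L\alpha T2^{-\lambda/2}\big).$$

*Proof.* On the space $L^2(\mathbb P_0)$ of functions of the states and keys, define $K_tf=\varphi_t\,\mathbb E^tf$. Then $\|K_t\|\le\alpha$, $K_t^2=0$, and $\mathbb E[K_tf]=0$. Thus $V_t=I+K_t$ has inverse $I-K_t$, and both preserve expectations.

If $D_s$ and $D_t$ are disjoint, neither contains an endpoint of the other. The two blocks are then conditionally independent given the remaining variables. Consequently, $V_s$ and $V_t$ commute.

Let $V_{[j]}$ be the product of the $V_t$ of height $j$, and set
$$V=V_{[0]}V_{[1]}\cdots V_{[L-1]}.$$
Apply the factors from right to left to the constant function $1$. When $V_t$ is reached, the function produced so far does not depend on the variables in $D_t$. Hence $V1=\prod_t(1+\varphi_t)$. This proves the first assertion and gives
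$$\mathbb E\Big[p\prod_t(1+\varphi_t)\Big]=\langle1,V^{-1}pV1\rangle.$$

Write $p=\langle0|U^*\Pi U|0\rangle$, where $U$ is the attacker's circuit and $\Pi$ is a projection. Regard these as operators on the tensor product of $L^2(\mathbb P_0)$ and the attacker's space. The operator $V$ commutes with $\Pi$ and with every gate other than $O=O^*$. Therefore
$$|\langle1,V^{-1}pV1\rangle|\le\|V^{-1}OV\|^{2T}.\tag{4}$$

The operator $O$ is block diagonal in $(t,\mathsf k)$. For $t\ge1$, its block is $I+\chi B$. Here $\chi$ is the indicator of $\mathsf{sk}_t=\mathsf k$, and $B$ is a matrix function of $x_t$ with $\|B\|\le2$.

Conjugate $\chi B$ by $V_{[0]},V_{[1]},\dots$ in turn. At each height, a factor $V_s$ with $t\notin D_s$ commutes with $\chi B$. It also commutes with every factor of equal or lower height whose subtree contains $t$, because the two subtrees are disjoint. It therefore cancels. We obtain
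$$V^{-1}\chi BV=R^{-1}\chi BR,$$
where $R$ is the ordered product of the at most $L$ factors $V_s$ with $t\in D_s$.

Write $R=I+X$ and $R^{-1}=I+X'$. Then $\|X\|,\|X'\|\le(1+\alpha)^L-1\le2L\alpha$.

Let $P$ be the projection that averages over $\mathsf{sk}_t$. For $t\in D_s$ we have $K_s=PK_sP$, so $X=PXP$ and $X'=PX'P$. Since $\|\chi P\|=\|P\chi\|=2^{-\lambda/2}$ and $\chi$ commutes with $B$,
$$\|R^{-1}\chi BR-\chi B\|=\|X'\chi B+B\chi X+X'\chi BX\|\le16L\alpha\,2^{-\lambda/2}.$$
The block $I+\chi B$ is unitary, so $\|V^{-1}OV\|\le1+16L\alpha2^{-\lambda/2}$. Substitution in (4) completes the proof. ∎

Gaussian likelihood ratios are unbounded and must be truncated before Lemma 3 applies. We will use probabilities that are exponentially small in $d$, so the truncation must never increase them.

**Lemma 4.** Let $\theta(z)=v+zu$, with $u$ and $v$ real, lie in the ball of Lemma 1 for $|z|<2$. Define the conditional likelihood ratios by
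$$\log\ell_t(z)=g_{S_t\cup\{t\}}(\theta(z))-g_{S_t}(\theta(z)).$$
Suppose that there are functions $Z_t$ of $(x_t,x_{S_t})$ with
$$\sup_{|z|<2}|\log\ell_t(z)|\le Z_t,\qquad \mathbb Ee^{Z_t/\eta}\le2,\qquad 2^{-L}\le\eta\le c_0L^{-3},$$
where $c_0\le1/4$ is a sufficiently small universal constant. For real $z$, put $f(z)=\mathbb E_{\theta(z)}p$.

Then there is a holomorphic function $\tilde f$ on $|z|<2$ such that
$$|\tilde f(z)|\le2\exp\big(C\eta L^3T2^{-\lambda/2}\big)$$
throughout the disc, and $\max\{0,f(z)-\eta\}\le\tilde f(z)\le f(z)$ for real $z$.

*Proof.* Set $\Lambda=10^{4L}$ and $\beta=\eta(L+1)\ln\Lambda$. Then $\eta\le\beta\le19\eta L^2\le1$.

Call a node $t$ of height $j$ *good* if
$$\mathbb E^t\sum_{s\in D_t}e^{Z_s/\eta}\le\Lambda^{L-j}.$$
Goodness depends only on $x_{S_t}$. The root is good because $2M\le\Lambda$.

Let $G_t$ be the event that $Z_t\le\beta$ and all children of $t$ are good. It is determined by $(x_t,x_{S_t})$ and does not depend on $z$. If $t$ is good, the tower property and Markov's inequality give $\mathbb E^t1_{G_t^c}\le3/\Lambda$. Jensen's inequality gives $\mathbb E^te^{2Z_t}\le e^{2\beta}$. Hence
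$$\mathbb E^t\big[|\ell_t|1_{G_t^c}\big]\le e^\beta\sqrt{3/\Lambda}\le\varepsilon_0:=5\cdot100^{-L}.$$
For good $t$ we also have $\mathbb E^t\ell_t(z)=1$ on the whole disc. Indeed, the left side is holomorphic by dominated convergence and equals one for real $z$.

For good $t$, define recursively from the leaves
$$h_t=\mathbb E^t\Big[\ell_t1_{G_t}\prod_{s\text{ child of }t}h_s\Big].$$
Let $e_j$ be the supremum of $|h_t-1|$ over $z$, nodes of height $j$, and good endpoint values. Then $e_0\le\varepsilon_0$. As long as $e_{j-1}\le1$,
$$e_j\le\varepsilon_0+e^\beta(2e_{j-1}+e_{j-1}^2)\le\varepsilon_0+9e_{j-1}.$$
By induction, $e_j\le10^j\varepsilon_0\le\eta$ for all $j<L$.

For good $t$, put
$$1+\varphi_t=\frac{\ell_t1_{G_t}\prod_{s\text{ child of }t}h_s}{h_t},$$
and otherwise put $\varphi_t=0$. Then $\mathbb E^t\varphi_t=0$. For good $t$, we have $|\varphi_t|\le C\beta$ on $G_t$. On its complement $\varphi_t=-1$, and this has conditional probability at most $3/\Lambda\le\beta^2$. For small $c_0$, Lemma 3 thus applies for each $z$ with $\alpha=C\beta$.

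Let $G=\bigcap_tG_t$. We claim that
$$1_G\prod_t\ell_t=h_{\rm root}\prod_t(1+\varphi_t).\tag{5}$$
On $G$, every node is good and the product telescopes. Outside $G$, a highest node at which $G_t$ fails is good, so both sides vanish.

Define $\tilde f(z)=\mathbb E[p\,1_G\prod_t\ell_t(z)]$. The integrand is uniformly bounded, so $\tilde f$ is holomorphic. Equation (5) and Lemma 3 give the growth bound.

For real $z$, revealing the states in order of decreasing height shows that $\prod_t\ell_t=d\mathbb P_{\theta(z)}/d\mathbb P_0$ on the record. Thus $\tilde f(z)=\mathbb E_{\theta(z)}[p1_G]$. Taking expectations in (5) gives $\mathbb P_{\theta(z)}(G)=h_{\rm root}\ge1-\eta$, which proves the remaining inequalities. ∎

The main result now follows from a volume argument.

**Theorem 1.** There is a universal constant $b$ such that, for every stable loop (1) and every $\lambda$, under Definition 1 and Assumption 1,
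$$L^{-b}\,\frac{2^{\lambda/2}\,\Gamma(F)}{n\sqrt{\gamma_c}}\ \le\ T^*\ \le\ L^{b}\,\frac{2^{\lambda/2}\,\Gamma(F)}{n\sqrt{\gamma_c}}.$$

*Proof.* The upper bound is Lemma 2. For the lower bound, take a $T$-trial attacker with the accuracy in Definition 2, and put $\delta=2n\sqrt{\gamma_c}$. Markov's inequality gives
$$\mathbb P_\theta(|\hat\theta-\theta|<\delta)\ge3/4\qquad(|\theta|\le r).\tag{6}$$

*Step 1: A subspace with little information.* Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $\bar J=L^{-1}\sum_{j<L}J_{2^j}$. Lemma 1 gives $1/L\le\nu_i\le\kappa^C$. Since $\sum_i\nu_i^{-1/2}\ge\Gamma$, some index $i$ satisfies
$$i\,\nu_i^{-1/2}\ge\Gamma/(1+\ln d)\ge c\Gamma/L.\tag{7}$$
Let $\mathcal S$ be the span of the first $i$ eigenvectors, and let $\mathcal B_s$ be its centered ball of radius $s$. Put $\rho=C_1\delta$, where $(C_1/4)^\omega=40e$ and $\omega$ is from Fact 4. Assumption 1 ensures $3\rho\le r$.

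*Step 2: A line on which the output changes sharply.* Draw $u$ and $v$ independently and uniformly from $\mathcal B_\rho$, and set
$$f(z)=\mathbb P_{v+zu}(|\hat\theta-v|<\delta).$$
For $z\in[1/2,1]$, the pair $(v,v+zu)$ has density at most $1/(\operatorname{vol}\mathcal B_\rho\operatorname{vol}\mathcal B_{\rho/2})$, and its second component lies in $\mathcal B_{2\rho}$. For every fixed $\theta$,
$$\int_{\mathcal S}\mathbb P_\theta(|\hat\theta-v|<\delta)\,dv\le\operatorname{vol}\mathcal B_\delta.$$
The mean of $f(z)$ over $(u,v)$ is therefore at most $(4/C_1)^i$. Using (6), we can fix $u,v\in\mathcal B_\rho$ such that
$$f(0)\ge3/4,\qquad \int_{1/2}^1f(z)\,dz\le(4/C_1)^i.\tag{8}$$

*Step 3: Likelihood ratios on this line.* Let $s_t=\nabla(g_{S_t\cup\{t\}}-g_{S_t})(0)$ be the conditional score at a node of height $j$. Its covariance is at most the information in $(x_t,x_{S_t})$. By the chain rule and the Markov property, this is at most $2J_{2^j}\preceq2L\bar J$.

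Taylor's formula and Lemma 1 show that
$$Z_t=|\langle s_t,v\rangle|+2|\langle s_t,u\rangle|+\kappa^C\rho^2\big(1+|x_t|^2+|x_{S_t}|^2\big)$$
bounds $|\log\ell_t(z)|$ on $|z|<2$. Each term is the absolute value of a polynomial of degree at most two. The first two have $L^2$ norm at most $C\sqrt{L\nu_i}\,\rho$. So does the third, because $\kappa^C\rho\le1\le L\nu_i$. Fact 3 and convexity give $\mathbb Ee^{Z_t/\eta}\le2$ with
$$\eta=C\sqrt{L\nu_i}\,\rho\ge\sqrt{\gamma_c}\ge2^{-L}.$$

*Step 4: The case $\eta\le c_0L^{-3}$.* Lemma 4 supplies $\tilde f$ with $\tilde f(0)\ge1/2$ and $|\tilde f|\le2e^\xi$, where $\xi=C\eta L^3T2^{-\lambda/2}$.

The function $H(z)=\int_{1/2}^z\tilde f$ is bounded by $5e^\xi$ on the disc. On $[1/2,1]$ we have $0\le\tilde f\le f$, so (8) gives $|H|\le(4/C_1)^i$ there. Fact 4 and Cauchy's estimate yield
$$\tfrac12\le|H'(0)|\le20e^\xi(40e)^{-i}.$$
Thus $\xi\ge i$. Combining this with (7), we obtain
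$$T\ge cL^{-9/2}\,2^{\lambda/2}\,\Gamma/(n\sqrt{\gamma_c}).$$

*Step 5: The case $\eta>c_0L^{-3}$.* Here $L^{7/2}\ge\kappa^{-C}\gamma_c^{-1/2}\ge\gamma_c^{-1/4}$. Hence $\Gamma/(n\sqrt{\gamma_c})\le1/\gamma_c\le L^{14}$, and it suffices to show $T\ge c2^{\lambda/2}$.

We use the hybrid argument of [10]. For a unit vector $\psi$ independent of the keys, the mean of $|(O-I)\psi|^2$ over the keys is at most $4\cdot2^{-\lambda}$. Replacing all trials by the identity therefore changes the final state by at most $2T2^{-\lambda/2}$ in root mean square.

The output laws for any two parameters are thus within $CT2^{-\lambda/2}$ in total variation. By (6), the laws for two parameters at distance $2\delta$ are at least $1/2$ apart. This gives $T\ge c2^{\lambda/2}$.

Since $L\ge2$, all constants can be absorbed into $b$. ∎

Lemma 1 shows that the ratio of $T^*$ to the product formula $2^{\lambda/2}N^*$ is at most $L^b\operatorname{tr}(\Psi)\sqrt{\gamma_c}$. For every fixed loop, this ratio tends to zero as $\gamma_c\to0$ with $M$ polynomial in $1/\gamma_c$.

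## V. Encrypted Control System Design

### A. Near-optimal controller

By Theorem 1, a designer should make $\Gamma(F)$ large. The following lemma bounds it in the frequency domain.

**Lemma 5.** Let $W\in\mathbb R^{n\times l}$ have orthonormal columns, and put $g=\max_{|z|=1}|W^\top(zI-A)^{-1}|$. Then $\Gamma\ge nl^{3/2}/(2g)$.

*Proof.* Let $\mathcal G$ be the operator on $\ell^2(\mathbb Z;\mathbb R^n)$ with transfer function $(zI-A)^{-1}$. Under $\theta$, the map from noise to state is $\mathcal G(I-\theta\mathcal G)^{-1}$.

Let $R$ map the noise to $(x_0,x_k)$ at $\theta=0$. Then $\Sigma_k=RR^*$ and $\dot\Sigma_k=R(\theta\mathcal G+\mathcal G^*\theta^\top)R^*$. The operator $Q=\Sigma_k^{-1/2}R$ has $2n$ orthonormal rows, so (2) gives
$$\langle\theta,J_k\theta\rangle\le2\operatorname{tr}\big(Q\theta\mathcal G\mathcal G^*\theta^\top Q^*\big).$$

Sum this over the $nl$ orthonormal directions $\theta=e_iW_j^\top$, where $W_j$ is the $j$th column of $W$. The sum of the operators $\theta\mathcal G\mathcal G^*\theta^\top$ has symbol $|W^\top(zI-A)^{-1}|^2I\preceq g^2I$. The total is therefore at most $4ng^2$.

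The same bound holds for every $J_\mu$, so its $nl$ smallest eigenvalues have mean at most $4g^2/l$. Convexity of $\nu\mapsto\nu^{-1/2}$ completes the proof. ∎

**Theorem 2.** Let $F^*$ be the $H_2$ controller of [3], which minimizes $\operatorname{tr}\Psi$ over stabilizing gains. Then
$$\frac{mn}{2}\le\Gamma(F^*)\le\sup_F\Gamma(F)\le n^2.$$
In particular, under Definition 1 and Assumption 1, the loop with gain $F^*$ satisfies
$$\frac{m}{2L^b}\le\frac{T^*\sqrt{\gamma_c}}{2^{\lambda/2}}\le nL^b.$$

*Proof.* The upper bound on $\Gamma$ is in Lemma 1. At $F^*$, let $X\succ0$ solve $X=A^\top XA+I$. The gradient of $\operatorname{tr}\Psi$ with respect to $F$ is $2B_p^\top XA\Psi$. It vanishes because the set of stabilizing gains is open. Hence $B_p^\top XA=0$.

Let the columns of $W$ be an orthonormal basis of the range of $XB_p$. Then $W^\top(zI-A)^{-1}=W^\top/z$, so Lemma 5 applies with $l=m$ and $g=\sqrt m$. The bounds on $T^*$ follow from Theorem 1. ∎

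The controller that [3] derived for one classical estimator is thus near-optimal among static gains against all attackers in Definition 1.

### B. Near-optimal security parameter

**Theorem 3.** Under Definition 1 and Assumption 1, define
$$\lambda_Q^\circ=\log_2(\Upsilon\tau_c)-\tfrac12\log_2\frac1{\gamma_c}-\log_2\frac{\Gamma(F)}n.\tag{9}$$
The system is secure if $\lambda/2>\lambda_Q^\circ+b\log_2L$. It is not secure if $\lambda/2\le\lambda_Q^\circ-b\log_2L$.

*Proof.* The first condition makes the lower bound of Theorem 1 exceed $\Upsilon\tau_c$. The second makes the upper bound at most $\Upsilon\tau_c$. ∎

In the product formula, the coefficient of $\log_2(1/\gamma_c)$ is one, whereas in (9) it is one half. A design can proceed by fixing $(\gamma_c,\tau_c,\Upsilon)$, computing $F^*$, and using $mn/2$ in place of $\Gamma$ in (9). By Theorem 2, this raises $\lambda_Q^\circ$ by at most $\log_2(2n/m)$ over its infimum across all stabilizing gains.

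## VI. Examples

First, let $A=(1-\zeta)I$ with $0<\zeta\le1/2$. Lemma 5 with $W=I$ gives $\Gamma\ge n^2\zeta/2$. The information carried by the conditional mean of $x_k$ given $x_0$ gives
$$J_k\succeq\frac{k^2(1-\zeta)^{2k-2}}{1-(1-\zeta)^{2k}}\,I.$$
For $k=\lceil1/\zeta\rceil$, the right side is at least $I/(16\zeta^2)$, so $\Gamma\le4n^2\zeta$.

Up to logarithms, identification therefore costs $n\zeta/\sqrt{\gamma_c}$ key searches. In comparison, $N^*$ is of order $\zeta/\gamma_c$. The true cost differs from $\sqrt{N^*}$ by a factor of order $n\sqrt\zeta$, which can be large or small. Replacing $N^*$ by its square root does not give the correct formula.

Second, the design in [4] has $n=2$, $\gamma_c=10^{-5}$, $N^*=33198$, and $\Upsilon\tau_c\approx2^{88.9}$. It selects $\lambda_Q=74$. Since $\Gamma/(n\sqrt{\gamma_c})\le633$, equation (9) gives $\lambda_Q^\circ>79$. This compares leading terms only. The universal constants have not been evaluated, so it does not show that this particular design can be broken.

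## VII. Conclusions

This study determined, up to polylogarithmic factors, the quantum cost of identifying a stationary state-feedback loop to high accuracy under ideal key updates. The cost grows as $\gamma_c^{-1/2}$ and depends on the loop through $\Gamma$. The $H_2$ controller remains near-optimal, but the security parameter must be chosen from (9) in place of the product formula.

The lower bound does not cover algebraic attacks on a particular homomorphic scheme, and the attack needs a long coherent computation. Bounds for limited circuit depth, explicit constants, and output feedback are left for future work.
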